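# Sample-Universal Private Learning on Finite Domains with Plausible Deniability

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausibly Deniable SGD (PD-SGD) replaces gradient clipping with a test that discards any update too few mini-batches could have produced. Its evidence against DP-SGD is empirical, and its known differential privacy guarantee is looser. We show that at the same formal guarantee it can need exponentially less data.

We first prove that, with bins counting and a randomized test, rejected steps have only a logarithmic privacy cost. We then show that PD-SGD, run on one-bit coordinate gradients, is universal in sample complexity. On a finite domain, it trains one generative model that can replace the population for every algorithm in a given family of exponentially many $(1,\delta)$-private algorithms, when $\delta$ is well below the inverse of their sample size. The sample overhead is polynomial, although training can take exponential time. Finally, with exact gradients, batch size one and a fixed linear loss, PD-SGD learns modular addition in dimension $d$ from $\tilde O(d^2)$ examples, in $d^{O(d)}$ steps. DP-SGD with Poisson sampling, worst-case accounting and noise multiplier at least $1/2$ needs $2^{\Omega(d)}$ examples, for any architecture and any number of steps.

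## 1 Introduction

Private training usually means DP-SGD [1], and it often costs accuracy. Bao et al. [7] proposed PD-SGD as an alternative. It adds noise to one mini-batch gradient and applies the result only if enough other batches explain it about equally well. They report better trade-offs against membership inference attacks, but their formal bounds are looser than those of DP-SGD, and they ask for stronger composition results. The underlying question remains open: can testing achieve anything that clipping cannot, at the same $(\varepsilon,\delta)$?

This paper shows that it can. The privacy test does more than filter anomalies: it can *search*. A rejected proposal costs almost no privacy, so PD-SGD can examine exponentially many proposals and pay only for those it accepts. All results below use the bins test of [7] with a randomized threshold and ceiling $1/2$.

- **Composition (Theorem 1).** For $K$ steps with at most $R$ acceptances, the required threshold grows as $\sqrt R\log K$. Advanced composition, as used in [7], requires it to grow at least as $\sqrt K$. The theorem holds for every loss.
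- **Optimization (Theorem 2).** Suppose each step uses one coordinate of the gradient, rounded to one bit. For smooth losses with bounded derivatives and a bounded initial gap, PD-SGD finds an $\ell_\infty$-stationary point. The number of batches is logarithmic in the number of parameters.
- **Universality (Theorem 3).** On a finite domain, the same variant trains a log-linear model by maximum likelihood. Every algorithm in a given family of $(1,\delta)$-private algorithms, with small enough $\delta$, then has nearly the same output distribution on samples from the model as on real samples. This concerns sample size, not running time.
- **Separation (Theorems 4 and 5).** With batch size one, PD-SGD is exponentially more sample-efficient than calibrated DP-SGD (Definition 1) on two tasks. One separation uses the coordinate variant and polynomial time. The other uses exact gradients, a fixed loss and $d^{O(d)}$ steps.

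## 2 Background & Related Works

**Differential privacy.** Two datasets are neighbors if they differ in one example. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors and all events. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/4$ and $L=\ln(2/\delta)$. We write $Pf$ for the mean of $f$ under $P$, and $C$ for a large absolute constant.

**Plausible deniability.** Privacy tests of this kind originate with Bindschaedler et al. [8], and Bao et al. [7] apply them to gradients. Our one-step estimate (Lemma 1) follows their argument.

**Paying only for successes.** Theorem 1 uses the idea behind the sparse vector technique [13, 17] and target charging [12]. Theorem 2 shows that the existing test of PD-SGD performs the selection step of private greedy coordinate descent [18]. For log-linear models this is private multiplicative weights [17]. We do not claim a new rate for private optimization in general.

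**Universality.** Non-private SGD on a suitable network simulates arbitrary learning algorithms [3, 2]. Private multiplicative weights handles exponentially many linear queries [17], convex programs [21] and real-valued estimators [15]. Afzali et al. [4] use private synthetic samples to privatize distribution learners. Theorem 3 treats private algorithms with arbitrary output spaces, in total variation. Its proof combines the distributional stability of private algorithms [10, 16], Yatracos sets [22], and a reduction to single-example queries in the spirit of [14].

If the loss may be an arbitrary function of a batch, an entire learner can be placed inside it, as in sample-and-aggregate. All our losses are per-example losses.

**Lower bounds.** Cheu and Ullman [11] prove lower bounds for selection and parities in the shuffle and pan-private models. Asi et al. [5] prove lower bounds for selection through Gaussian aggregation. Theorem 5 is a supporting result of the same kind. We prove it in full because we need adaptive reuse of data together with secret subsampling.

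## 3 Accounting by Accepted Updates

### 3.1 Algorithm

The dataset has $n=mb$ examples, which form $m$ batches of size $b$. At step $t$, a *gradient rule* $G_t$ maps a batch to a vector. It may depend on earlier outputs and may use fresh, independent randomness for each batch. In [7], $G_t$ is the gradient of the batch loss.

**Algorithm 1: PD-SGD with bins counting and an update budget**

For $t=1,\dots,K$:

1. Split $D$ at random into $B_1,\dots,B_m$, and set $g_i=G_t(B_i)$. Let $p_i$ be the density of $\mathcal N(g_i,\sigma^2I)$.
2. Pick a uniform seed index $i^*$. Set $\tilde g=g_{i^*}+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$.
3. Call $\lfloor\log_\alpha p_i(\tilde g)\rfloor$ the *bin* of batch $i$. Let $\tau$ be the number of batches in the seed's bin.
4. Draw an integer $c$ with probability proportional to $\beta^{-|c|}$. If $\tau+c\ge T$, accept with probability $1/2$. Otherwise reject.
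5. On acceptance, output $\tilde g$ and set $\theta\leftarrow\theta-\eta\tilde g$. On rejection, output $\perp$.
6. Stop if $R$ updates have been accepted.

Apart from step 6 and the general gradient rule, this is the algorithm of [7] with $\psi=1/2$.

### 3.2 Privacy Guarantee

**Theorem 1.** *Let $\alpha>1$, $\sigma>0$, and*

$$u=\frac{\varepsilon}{14\sqrt{L(R+L)}},\qquad \beta=e^{u/2},\qquad T\ge\frac2u\Big(\alpha+1+\ln\frac{8K}{\delta}\Big).$$

*For all gradient rules, the entire output sequence of Algorithm 1, including rejections, is $(\varepsilon,\delta)$-DP.*

Every privacy claim below follows from this theorem. As with DP-SGD, privacy therefore requires no assumption on the loss or the data.

## 4 Learning Through Rejection

### 4.1 One-Bit Coordinate Gradients

Let $\ell(\theta,x)$ be a per-example loss on $\theta\in\mathbb R^d$ with partial derivatives in $[-1,1]$. Let $\mathcal L_B$ be its average over a set $B$.

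*Coordinate PD-SGD* visits the coordinates cyclically. At coordinate $j$ it uses $G_t(B)=\xi e_j$, where $\xi\in\{-1,1\}$ is random with mean $\partial_j\mathcal L_B(\theta)$. It also stops after $Jd$ consecutive rejections, for a parameter $J$.

When the derivative is small, the batches split almost evenly between the two signs. A threshold slightly above $m/2$ then rejects both. The test thus passes only updates that make progress.

**Theorem 2.** *Let $\rho,\zeta\in(0,1)$, $\Delta\ge1$, and*

$$m\ge \frac{CL\sqrt\Delta}{\varepsilon\rho^2}\,\ln\frac{d\Delta}{\rho\zeta\delta}.\tag{1}$$

*There are data-independent parameters for which coordinate PD-SGD is $(\varepsilon,\delta)$-DP and has the following property. Let $F$ be twice differentiable, with $F(\theta_0)-\inf F\le\Delta$. Suppose that everywhere $\partial_j^2F\le1$ for all $j$ and $\|\nabla F-\nabla\mathcal L_D\|_\infty\le\rho/8$. Then, with probability at least $1-\zeta$, the final iterate satisfies $\|\nabla F(\theta)\|_\infty\le\rho$.*

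Convexity is not required. One may take $F$ to be the empirical loss or, as we do next, the population loss.

For a finite domain $X$ and features $f_1,\dots,f_d:X\to[0,1]$, define the *log-linear model* $Q_\theta(x)\propto\exp\sum_j\theta_jf_j(x)$. We train it from $\theta_0=0$ with loss $-\ln Q_\theta(x)$.

**Corollary 1.** *Suppose the data are i.i.d. from $P$, with $\mathrm{KL}(P\|Q_0)\le\Delta$, and that (1) holds. With probability at least $1-2\zeta$, the trained model satisfies $\max_j|Q_\theta f_j-Pf_j|\le\rho$.*

### 4.2 Universality

Write $A(P^k)$ for the output distribution of an algorithm $A$ on $k$ independent examples from $P$.

**Theorem 3.** *Let $X$ be finite with $|X|\ge2$, and let $\zeta\in(0,1)$. Let $\mathcal A$ be a finite family of $(1,\zeta^2/(400k))$-DP algorithms on $X^k$, with arbitrary output spaces. There is a log-linear model for which coordinate PD-SGD, with batch size one and*

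$$n=O\!\left(\frac{k^2L\sqrt{\ln|X|}}{\varepsilon\zeta^2}\Big(\ln|\mathcal A|+\frac{k^2\ln|X|}{\zeta^2}+L\Big)\right)$$

*examples, is $(\varepsilon,\delta)$-DP and has the following property. For every $P$, on i.i.d. data from $P$, with probability at least $1-\zeta$,*

$$\mathrm{TV}\big(A(Q_\theta^k),A(P^k)\big)\le\zeta\quad\text{for all }A\in\mathcal A.$$

So any statistical task solved by such an $A$ is also solved by PD-SGD followed by post-processing: run $A$ on samples from the trained model. The family $\mathcal A$ can contain every such algorithm with a description of at most $s$ bits, at a cost linear in $s$. The model may have exponentially many features, and the number of steps grows accordingly.

Some restriction on $\mathcal A$ is necessary. Releasing a random example is $(0,1/k)$-DP. Matching its output distribution means learning $P$ in total variation, which takes $\Omega(|X|)$ examples.

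### 4.3 Exact Gradients and a Fixed Loss

In coordinate PD-SGD, the schedule supplies the proposals. With exact gradients and a fixed loss, the Gaussian noise can supply them. Much as in the exponential mechanism [19], the test selects a noise vector that fits the data.

In *modular addition*, $d\ge4$ and $M=(400d)^2$. An example is $(x,y)$, where $x$ is uniform on $\{0,\dots,M-1\}^d$ and $y=\langle s,x\rangle\bmod M$. The task is to recover $s\in\{0,1\}^d$. Set

$$\sigma=4dM^2,\qquad \varphi(x,y)=\big(x,\sqrt{2\sigma y}\big),\qquad \ell(\theta;x,y)=-\langle\theta,\varphi(x,y)\rangle .$$

**Theorem 4.** *Run Algorithm 1 on the exact gradients of this loss, with $b=R=1$, $\theta_0=0$ and $\eta=\ln\alpha=1/\sigma$. For suitable $T$, $\beta$, $K=d^{O(d)}$ and*

$$n=O\big(dL(d\ln d+L)/\varepsilon\big),$$

*the run is $(\varepsilon,\delta)$-DP. For every $s$, with probability at least $9/10$, rounding the first $d$ trained weights gives $s$.*

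## 5 Comparison with DP-SGD

### 5.1 Setup

**Definition 1.** A *DP-SGD run* releases, for $t=1,\dots,K$,

$$Y_t=\sum_{i=1}^n I_{it}\,\phi_t(x_i,\omega_{it})+\mathcal N(0,\bar\sigma^2I).$$

The $I_{it}$ are independent Bernoulli$(q)$ variables and the $\omega_{it}$ are fresh i.i.d. seeds. The map $\phi_t$ has norm at most one and may depend on $Y_{<t}$ and on public randomness. The run is *calibrated* if $\bar\sigma\ge1/2$ and $(q,\bar\sigma,K)$ makes $(Y_t)_{t\le K}$ an $(\varepsilon,\delta)$-DP release for every choice of maps.

This covers any architecture, per-example loss and optimizer, with no bound on the dimension or on $K$. It also allows the masking and rounding of Section 4.1 at batch size one.

**Theorem 5.** *Let $P_1,\dots,P_N$, with $N\ge10$, have densities $1+\chi_s$ relative to a distribution $Q$. Suppose the $\chi_s$ are pairwise orthogonal in $L^2(Q)$ and $Q\chi_s^2\le\kappa$. If a DP-SGD run, with any post-processing, identifies every $s$ from $n$ samples of $P_s$ with probability at least $1/2$, then*

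$$n\ge\frac{N^{1/4}}{6\sqrt{\kappa V}},\qquad V=\exp\!\big(Kq^2(e^{3/\bar\sigma^2}-1)\big).$$

*For calibrated runs, $V$ is bounded by an absolute constant.*

### 5.2 Separations

**Feature selection.** Let $P_j$ be uniform on $\{x\in\{0,1\}^d:x_j=1\}$. The task is to find $j$. Apply Corollary 1 with $f_i(x)=x_i$, $\Delta=1$, $\rho=1/5$ and $\zeta=1/20$. The trained model has $Q_\theta f_j\ge4/5$ and $Q_\theta f_i\le7/10$ for $i\ne j$, so it identifies $j$. Theorem 5 applies with $Q$ uniform, $\chi_j=2x_j-1$ and $\kappa=1$.

**Modular addition.** Let $Q$ be uniform on pairs $(x,y)$, so that $\chi_s=M\cdot\mathbf 1[y\equiv\langle s,x\rangle]-1$. For $s\ne s'$, the value $\langle s-s',x\rangle$ is uniform modulo $M$. Hence the $\chi_s$ are orthogonal, and Theorem 5 applies with $N=2^d$ and $\kappa=M$.

Table 1: **Separations** for fixed $(\varepsilon,\delta)$. PD-SGD uses batch size one.

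| Task | PD-SGD gradients | PD-SGD steps | PD-SGD examples | Calibrated DP-SGD examples |
|---|---|---|---|---|
| Feature selection | one-bit coordinate | $O(d)$ | $O(\log d)$ | $\Omega(d^{1/4})$ |
| Modular addition | exact | $d^{O(d)}$ | $O(d^2\log d)$ | $\Omega(2^{d/4}/d)$ |

## 6 Conclusions

At equal formal privacy, the test of PD-SGD can save exponentially many examples over calibrated DP-SGD. With one-bit coordinate gradients, it matches general private learning on finite domains up to a polynomial in the sample size and $\ln|X|$. Calibrated DP-SGD does not.

The results have limitations. Theorems 3 and 4 use exponentially many steps, and we do not prove this necessary. Universality is proved only for the coordinate variant. Theorem 5 does not cover other batch samplers, vanishing noise multipliers, or accounting that hides the iterates. Our parameters are far from those in the experiments of [7], so we do not certify or explain those experiments.

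## References

[1] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[2] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[3] E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

[4] M. Afzali et al. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[5] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[6] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

[7] W. Bao, S. Jin, H. Abdullah, A. C. A. Nascimento, V. Bindschaedler, and Y. Cai. Deep learning with plausible deniability. *NeurIPS*, 2025.

[8] V. Bindschaedler, R. Shokri, and C. A. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 10(5), 2017.

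[9] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

[10] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

[11] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

[12] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

[13] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

[14] V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

[15] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.

[16] B. Ghazi et al. User-level differential privacy with few examples per user. *NeurIPS*, 2023.

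[17] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[18] P. Mangold, A. Bellet, J. Salmon, and M. Tommasi. High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*, 2023.

[19] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[20] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *GAFA*, 23, 2013.

[21] J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

[22] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

## Road Map

- **Appendix A** lists the recurring symbols.
- **Appendix B** proves the results in the order stated.

## A Symbols

| Symbol | Meaning |
|---|---|
| $n,m,b$ | Number of examples, number of batches, batch size |
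| $K,R$ | Bounds on steps and on accepted updates |
| $\tau,T,c$ | Count, threshold, count noise |
| $\alpha,\beta,\sigma,\eta$ | Bin ratio, count noise parameter, gradient noise scale, learning rate |
| $u$ | Per-step privacy scale in Theorem 1 |
| $\rho,\Delta,\zeta$ | Gradient tolerance, initial gap, error |

## B Proofs

### B.1 Proof of Theorem 1

Let $\pi(\tau)=\frac12\Pr[\tau+c\ge T]$. Adjacent values of $c$ have probabilities within a factor $\beta$, and $\Pr[c\ge z]\le\beta^{-z}$ for $z\ge0$. Hence

$$\pi(\tau)\le\pi(\tau+1)\le\beta\pi(\tau),\qquad \pi(\tau)\le\beta^{-(T-\tau)}\ \text{ for }\tau\le T .$$

**Lemma 1.** *Fix the earlier outputs. Let $a,a'$ be the sub-probability densities of an accepted gradient on two neighboring datasets. Then $\int(a-e^ua')_+\le\delta/(8K)$.*

*Proof.* Use the same partition and randomness on both datasets. The two lists of batch gradients then share $m-1$ entries. For a list $\mathfrak B$, put

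$$W_{\mathfrak B}(g)=\sum_{i\in\mathfrak B}p_i(g)\,\pi(\tau_i(g)),$$

where $\tau_i(g)$ is the size of the bin of $i$ within $\mathfrak B$.

Let $\mathfrak B$ be the shared list, and add a batch with density $p_*$. Each old term grows by a factor in $[1,\beta]$. Put $t=\lceil2\alpha/u\rceil$.

- If the new batch joins a bin with at least $t$ old batches, then $p_*$ is at most $\alpha/t$ times the sum of their densities. Its term is at most $(\alpha\beta/t)W_{\mathfrak B}$.
- Otherwise, its term is at most $\pi(t)p_*$.

Therefore

$$W_{\mathfrak B}\le W_{\mathfrak B+*}\le\beta(1+\alpha/t)W_{\mathfrak B}+\beta^{-(T-t)}p_*\le e^uW_{\mathfrak B}+\frac{\delta}{8K}p_* .$$

Apply the upper bound to one dataset and the lower bound to the other. Divide by $m$ and average over the shared randomness. ∎

**Truncation.** At every history, replace $a$ by $\min(a,e^ua')$ and $a'$ by $\min(a',e^ua)$, moving the removed mass to $\perp$. By Lemma 1, this changes each run by at most $\delta/8$ in total variation. The new densities are within a factor $e^u$ of each other.

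**One step.** In the truncated runs, let $p,p'\le1/2$ be the acceptance probabilities at some history. Let $\lambda$ be the log-likelihood ratio of the next output, and take expectations under the first run.

On acceptance, $|\lambda|\le u$. On rejection, $|\lambda|\le2|p-p'|\le4up$. So $|\lambda|\le2u$ always, and $\mathbb E\lambda^2\le9pu^2$.

We use $e^z\le1+z+z^2$ for $|z|\le1$. Since $\mathbb Ee^{-\lambda}=1$, it gives $\mathbb E\lambda\le\mathbb E\lambda^2$.

Set $h=2L/\varepsilon\ge1$ and $v=49h^2u^2=L/(R+L)$. Then $hu\le1/7$ and $\mathbb Ee^{h\lambda}\le1+18h^2u^2p$. Using $1-e^{-v}\ge v/2$,

$$\mathbb E\,e^{h\lambda-v\mathbf 1[\text{accept}]}\le1+18h^2u^2p-(1-e^{-v})e^{-1/7}p\le1 .$$

**The whole run.** The product of these factors is a supermartingale, and at most $R$ steps accept. By Markov's inequality,

$$\Pr\Big[\sum_t\lambda_t>\varepsilon\Big]\le e^{vR-h\varepsilon}\le e^{-L}=\delta/2 .$$

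The truncated runs therefore satisfy the $(\varepsilon,\delta/2)$ inequality. Undoing the truncation adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take $\beta$ from Theorem 1, and set

$$R=\lfloor64\Delta/\rho^2\rfloor+1,\qquad J=\lceil4\ln(2R/\zeta)\rceil,\qquad K=RJd,$$

$$\alpha=e,\qquad T=\Big\lceil m\Big(\frac12+\frac{5\rho}{16}\Big)\Big\rceil,\qquad\eta=\frac\rho8,\qquad\sigma=\frac{\zeta\rho}{256dK}.$$

Since $1/u=O(L\sqrt\Delta/(\varepsilon\rho))$, condition (1) implies the hypothesis of Theorem 1. Stopping after $Jd$ rejections is post-processing. This proves privacy.

**Typical steps.** Call a step at coordinate $j$ *typical* if:

- the fraction of positive signs is within $\rho/16$ of $(1+\partial_j\mathcal L_D(\theta))/2$;
- $|c|\le m\rho/16$;
- $\|Z\|_1\le\rho/32$.

Given the partition, the signs are independent and their means average to $\partial_j\mathcal L_D(\theta)$. By Hoeffding's inequality, the tail of $c$ and Markov's inequality, a step is atypical with probability at most

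$$2e^{-m\rho^2/128}+2\beta^{-m\rho/16}+\zeta/(8K)\le\zeta/(2K).$$

In a typical step, the log-likelihoods of the two signs differ by $2|\tilde g_j|/\sigma^2>1$. So $\tau$ counts exactly the batches with the seed's sign $\xi$. Using $\|\nabla F-\nabla\mathcal L_D\|_\infty\le\rho/8$,

$$\Big|\frac{\tau+c}{m}-\frac{1+\xi\,\partial_jF(\theta)}2\Big|\le\frac{3\rho}{16}.\tag{2}$$

**Accepted steps descend.** By (2), a typical accepted step has $\xi\,\partial_jF(\theta)\ge\rho/4$. Since $\|\nabla F\|_\infty\le2$, it decreases $F$ by at least

$$\eta\rho/4-\eta^2/2-2\eta\|Z\|_1\ge\rho^2/64 .$$

If all steps are typical, fewer than $R$ accept. Each of the at most $R$ iterates lasts at most $Jd$ steps. The run therefore ends within $K$ steps, after $Jd$ consecutive rejections.

**Large derivatives are found.** Suppose $|\partial_jF(\theta)|>\rho$. Condition on the signs, $c$ and $Z$ of a typical step at coordinate $j$. At least half the batches have the sign of $\partial_jF(\theta)$. By (2), each of them meets the threshold when chosen as seed. So the step accepts with probability at least $1/4$.

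Any $Jd$ consecutive steps visit $j$ exactly $J$ times. The probability that all are typical and rejected is at most $(3/4)^J\le\zeta/(2R)$. A union bound over the iterates and the atypical steps completes the proof. ∎

*Proof of Corollary 1.* The per-example derivative is $Q_\theta f_j-f_j(x)\in[-1,1]$. Take $F(\theta)=\mathrm{KL}(P\|Q_\theta)\ge0$. Then

$$F(0)\le\Delta,\qquad \partial_jF=Q_\theta f_j-Pf_j,\qquad \partial_j^2F=\mathrm{Var}_{Q_\theta}(f_j)\le1 .$$

The difference $\partial_jF-\partial_j\mathcal L_D$ is the sampling error of $f_j$, which does not depend on $\theta$. All these errors are at most $\rho/8$ except with probability $2de^{-n\rho^2/32}\le\zeta$. Apply Theorem 2. ∎

### B.3 Proof of Theorem 3

Let $k'=\lceil1200k^2/\zeta^2\rceil$. For $U\in X^{k'}$, let $\bar A(U)$ be the output distribution of $A$ on $k$ entries of $U$, sampled in random order without replacement. The next lemma is a form of the stability results in [10, 16].

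**Lemma 2.** *For every $A\in\mathcal A$ and every $P$, some $U\in X^{k'}$ satisfies $\mathrm{TV}(\bar A(U),A(P^k))\le\zeta/5$.*

*Proof.* Put $\delta_A=\zeta^2/(400k)$. Amplification by subsampling [6] states that for neighbors $U,U'$ and every event $E$,

$$\bar A(U)(E)\le(1+\varepsilon')\bar A(U')(E)+\delta',\qquad \varepsilon'=\frac{(e-1)k}{k'},\quad\delta'=\frac{k\delta_A}{k'} .$$

Draw $U\sim P^{k'}$ and let $\mu=\mathbb E\bar A(U)=A(P^k)$. Let $M_i$ be the density of $\mathbb E[\bar A(U)\mid U_1,\dots,U_i]$ with respect to $\mu$. This is a martingale with $M_0=1$.

By averaging, the displayed inequality holds in both directions between the measures with densities $M_i$ and $M_{i-1}$. Hence there is $r_i\ge0$ with $\int r_i\,d\mu\le2\delta'$ and

$$|M_i-M_{i-1}|\le\varepsilon'\min(M_i,M_{i-1})+r_i .$$

Let $\Psi(z)=(z-1)^2/(z+1)$. For $z=M_{i-1}$ and $w=M_i$,

$$\Psi(w)-\Psi(z)-\Psi'(z)(w-z)=\frac{4(w-z)^2}{(z+1)^2(w+1)}\le16\varepsilon'^2+8r_i .$$

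Indeed, if $|w-z|\le2\varepsilon'\min(z,w)$, the fraction is at most $16\varepsilon'^2$. Otherwise $|w-z|\le2r_i$, and the fraction is at most $4|w-z|$.

The linear terms have mean zero, so summing over $i$ gives

$$\mathbb E\int\Psi(M_{k'})\,d\mu\le48k^2/k'+16k\delta_A\le2\zeta^2/25 .$$

By Cauchy–Schwarz, $\mathrm{TV}(\bar A(U),\mu)^2\le\frac12\int\Psi(M_{k'})\,d\mu$. So some $U$ has distance at most $\zeta/5$. ∎

**The features.** For $A\in\mathcal A$ and $U,U'\in X^{k'}$, fix an event $E$ with

$$\bar A(U)(E)-\bar A(U')(E)=\mathrm{TV}(\bar A(U),\bar A(U')).$$

For each position $i\le k$ and each assignment $w$ to the other $k-1$ positions, include the feature

$$x\mapsto\Pr\big[A(w_1,\dots,w_{i-1},x,w_{i+1},\dots,w_k)\in E\big].$$

There are $d\le|\mathcal A|\,k\,|X|^{2k'+k}$ features, and none depends on $P$.

**Matching the features suffices.** Suppose $|Pf-Qf|\le\rho:=\zeta/(5k)$ for every feature $f$. Fix $A$. Choose $U$ for $P$ and $U'$ for $Q$ by Lemma 2, and let $E$ be their event. Then

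$$\mathrm{TV}(A(P^k),A(Q^k))\le\frac{2\zeta}5+\bar A(U)(E)-\bar A(U')(E)\le\frac{4\zeta}5+A(P^k)(E)-A(Q^k)(E).$$

Change the inputs from $P$ to $Q$ one position at a time. Each change is an average of differences $Pf-Qf$ over features, so it is at most $\rho$. The total distance is at most $4\zeta/5+k\rho=\zeta$.

Now apply Corollary 1 with this $\rho$, error parameter $\zeta/2$ and $\Delta=\max(1,\ln|X|)$. Substituting the bound on $d$ into (1) gives the stated sample size. ∎

### B.4 Proof of Theorem 4

Set $T=\lceil n/(4d)\rceil$ and take $\beta$ from Theorem 1, so that $\ln\beta=\Theta(\varepsilon/L)$. The gradients do not depend on the parameters. We may therefore generate all $K$ trials and return the first accepted one.

A trial proposes $\theta=-\tilde g/\sigma=(w,w_0)$, with $w\in\mathbb R^d$. Given the seed, $\theta\sim\mathcal N(\varphi_{\rm seed}/\sigma,I)$. Expanding the Gaussian density shows that the bin of an example $(x,y)$ is the floor of

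$$C_\theta+\langle w,x\rangle+w_0\sqrt{2\sigma y}-y-\frac{\|x\|^2}{2\sigma},\tag{3}$$

where $C_\theta$ does not depend on the example. Note that $\|x\|^2/(2\sigma)\in[0,1/8]$.

**Lemma 3.** *If $\|w-s\|_\infty\ge1/4$, a fresh example falls in any given bin with probability at most $1/(20d)$.*

*Proof.* Membership in a bin confines $H=\langle w,x\rangle+w_0\sqrt{2\sigma y}-y$ to an interval of length $9/8$. Choose $j$ with $|w_j-s_j|\ge1/4$, and fix the other coordinates of $x$.

If $s_j=0$, then $H=w_jx_j+\text{constant}$. At most six values of $x_j$ qualify.

If $s_j=1$, then $y$ is uniform and $x_j-y$ takes at most two values. So $H$ equals one of two fixed quadratics in $\sqrt y$, each with leading coefficient $w_j-1$. For each quadratic, the qualifying values of $\sqrt y$ lie in at most two intervals, of total length at most $2\sqrt{9/2}$. Since $\sqrt y\le\sqrt M$, these account for at most $4\sqrt{9M/2}+2\le10\sqrt M$ integers $y$.

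In both cases the probability is at most $20/\sqrt M=1/(20d)$. ∎

**Wrong proposals are rejected.** Condition on a trial's seed index, seed example and noise. This fixes $\theta$ and leaves the other examples independent. Suppose $\|w-s\|_\infty\ge1/4$ and $n\ge40d$.

By Lemma 3 and a Chernoff bound, $\tau\le1+n/(10d)\le n/(8d)$ except with probability $e^{-n/(60d)}$. Acceptance then requires $c\ge n/(8d)$. So the probability that any trial accepts a wrong proposal is at most

$$K\big(e^{-n/(60d)}+\beta^{-n/(8d)}\big).\tag{4}$$

**Some proposal is accepted.** Fix any dataset consistent with $s$, and consider the box

$$\mathcal G=\Big\{\|w-s\|_\infty\le\frac1{8dM},\quad|w_0|\le\frac1{8\sqrt{2\sigma M}}\Big\}.$$

For $\theta\in\mathcal G$, expression (3) is within $3/8$ of $C_\theta+\langle s,x\rangle-y$. The value $\langle s,x\rangle-y$ lies in $\{0,M,\dots,(d-1)M\}$. The examples therefore occupy at most $2d$ bins, and one bin holds at least $n/(2d)\ge T$ of them. A seed in that bin is accepted with probability at least $1/4$.

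On $\mathcal G$, every coordinate of $\theta-\varphi_{\rm seed}/\sigma$ has magnitude at most $2$, whatever the seed. So the proposal density is at least $20^{-(d+1)}$. Given the data, each trial thus accepts independently with probability at least

$$p=\frac{\mathrm{vol}(\mathcal G)}{8d\cdot20^{d+1}}=d^{-O(d)} .$$

With $K=\lceil3/p\rceil$, the probability that no trial accepts is below $1/20$. For $n=\lceil CdL(d\ln d+L)/\varepsilon\rceil$, quantity (4) is below $1/20$ and $T$ satisfies Theorem 1. ∎

### B.5 Proof of Theorem 5

We use reverse hypercontractivity [9, 20] in the following form. If $\Gamma,\Gamma'$ are standard Gaussian vectors whose coordinate pairs are independent with correlation $1/2$, then for all $f,g\ge0$,

$$\mathbb E[f(\Gamma)g(\Gamma')]\ge\big(\mathbb E\sqrt{f(\Gamma)}\big)^2\big(\mathbb E\sqrt{g(\Gamma')}\big)^2.\tag{5}$$

By reflection, this also holds for correlation $-1/2$.

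Fix the public randomness; we average over it at the end. Write the noise sequence as $W=W^1+W^2+W^3$, where the three shares are independent with coordinate variance $v=\bar\sigma^2/3$. Put $H=W^1+W^2$. Below, a *run* may have any number of independent examples with any distributions.

**The effect of one example.** A transcript $Y$ determines the maps $\phi_t$. Define

$$\Lambda_{Y,w}(x)=\prod_t\Big(1-q+q\,\mathbb E_\omega\, e^{\langle w_t,\phi_t(x,\omega)\rangle/v-\|\phi_t(x,\omega)\|^2/(2v)}\Big),$$

$$\gamma_s(Y,w)=Q[\chi_s\Lambda_{Y,w}].$$

Fix $x$ and take $w=W^1$ or $w=W^3$. Given the past, each factor has second moment at most $1+q^2(e^{1/v}-1)$. Hence $\mathbb E\Lambda_{Y,w}(x)^2\le V$ in every run. Bessel's inequality gives

$$\sum_s\mathbb E\,\gamma_s(Y,w)^2\le\kappa V.\tag{6}$$

Fix $s$. Let $\mu_i$ be the law of $(Y,H)$ when $i$ examples come from $P_s$ and the other $n-i$ come from $Q$.

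Condition on all examples but the $i$th, together with their indicators and seeds. Inserting $x$ as the $i$th example multiplies the density of $(Y,H)$ by $\Lambda_{Y,w}(x)$, where $w$ is $Y-H$ minus the other examples' contributions. In the run without example $i$, this $w$ equals $W^3$. Writing $\mathbb E_{-i}$ for expectation in that run, every event $E$ satisfies

$$\mu_i(E)-\mu_{i-1}(E)=\mathbb E_{-i}\big[\mathbf 1_E\,\gamma_s(Y,W^3)\big].\tag{7}$$

**An event on which the effect is small.** The difference $W^1-W^2$ is independent of $(Y,H,W^3)$. Therefore

$$\Phi(Y,H):=\mathbb E[\gamma_s(Y,W^1)^2\mid Y,H,W^3]$$

depends only on $(Y,H)$, and it is the same function in every run. Put $r=10\kappa V/N$ and $G_s=\{\Phi\le r\}$. By (6) and Markov's inequality, the average of $\mu_0(G_s^c)$ over $s$ is at most $1/10$.

In any run, condition on $(Y,W)$. Then $W^1$ and $W^3$ are identically distributed Gaussians with correlation $-1/2$, and $G_s$ is determined by $W^3$. Under this conditioning, write

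$$p=\Pr[G_s],\qquad a_1=\mathbb E|\gamma_s(Y,W^3)|,\qquad a_2=\mathbb E\gamma_s(Y,W^3)^2 .$$

By (5) and the definition of $G_s$,

$$p^2a_1^2\le\mathbb E[\mathbf 1_{G_s}\gamma_s(Y,W^1)^2]\le rp .$$

Together with Cauchy–Schwarz, this yields

$$\mathbb E[\mathbf 1_{G_s}|\gamma_s(Y,W^3)|]\le\min(a_1,\sqrt{pa_2})\le(pa_1^2a_2)^{1/4}\le(ra_2)^{1/4}.$$

Remove the conditioning using Jensen's inequality and (6). For every $E\subseteq G_s$, the quantity in (7) then has magnitude at most $(r\kappa V)^{1/4}$.

**Conclusion.** Summing over $i$ gives

$$\mathrm{TV}(\mu_0,\mu_n)\le\mu_0(G_s^c)+n(r\kappa V)^{1/4}.$$

Under $Q$, the probability of outputting $s$ averages to at most $1/N$. Therefore

$$\frac12\le\frac1N+\frac1{10}+n\Big(\frac{10\kappa^2V^2}N\Big)^{1/4},$$

which implies the stated bound for $N\ge10$.

**Calibrated runs.** Let $z=Kq^2/\bar\sigma^2$. Compare the case in which every gradient is zero with the case in which one example always has gradient $e_1$. Consider the event that the first coordinate of $\sum_tY_t$ exceeds $Kq/2$.

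In the first case its probability is at most $e^{-z/8}$. In the second, that coordinate has mean $Kq$ and variance at most $2K\bar\sigma^2$. By Chebyshev's inequality, the probability is at least $1-8/z$.

If $z\ge32$, privacy would require $3/4\le e^{1-4}+1/4$, which is false. So $z<32$. Since $\bar\sigma\ge1/2$,

$$\ln V=z\bar\sigma^2(e^{3/\bar\sigma^2}-1)$$

is bounded by an absolute constant. ∎
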